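# The Shared-State Cost of Removing Private Client State

Claude

*Autonomous unpublished manuscript*

## Abstract

The shared-state language of Mailis et al. keeps no private client variables between rounds, and its authors name SCAFFOLD and FedDyn as algorithms that it leaves out. We determine how much shared state is needed to bring them in. For logistic regression in dimension $p$, a program with piecewise smooth primitives can reproduce the $T$-th iterate of either algorithm with $(T-1)p$ shared coordinates and no fewer. The lower bound holds for a single coordinate of the iterate. It allows any number of rounds, general commutative merges, client identifiers, and unlimited private server memory. With one shared coordinate less, the total dimension of the merged messages must grow linearly with the number of clients. Continuity cannot replace smoothness. With continuous primitives, two shared coordinates suffice for any one coordinate of the iterate on bounded data, for every $T$ and $p$. The construction uses a reversible form of Kolmogorov's superposition theorem.

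## 1 Introduction

Many federated optimizers ask each client to remember a correction vector from one round to the next. Deployments on consumer devices often cannot rely on such memory (Kairouz et al., 2021). A client then knows only its data and the current broadcast.

Mailis et al. (2026) formalize this restriction. In their iterative programs, and in their more general transient interface, only a shared tensor survives a round. They place SCAFFOLD (Karimireddy et al., 2020) and FedDyn (Acar et al., 2021) outside both classes, but prove no impossibility result. A different program might compute the same iterates by using more rounds, longer messages, or another merge. This paper determines what such a program must pay.

**Why width matters.** We call the dimension of the shared state the *width*. It is the number of coordinates that a client downloads in one round. *With piecewise smooth primitives, a shortage of width cannot be repaired by extra rounds or by longer count-independent messages.*

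**Replay.** Under full participation, there is a simple way to remove private state. The server broadcasts all earlier aggregates, and each client recomputes its correction vector from the beginning. For $T$ rounds in dimension $p$, this uses width $(T-1)p$, although the private state has only $p$ coordinates. We show that replay is exactly optimal.

| Computation with logistic loss | Primitives | Least width |
|---|---|---|
| FedSGD | piecewise smooth | at most $p$, with equality for $T=2$ |
| SCAFFOLD, option I | piecewise smooth | at most $3p$ |
| SCAFFOLD, option II, and FedDyn | piecewise smooth | exactly $(T-1)p$ |
| SCAFFOLD, option II, and FedDyn | continuous | at most $2$ |

*Table 1. Width needed for the first coordinate of the $T$-th iterate, for records of norm at most one.*

**Contributions.**

1. *A general width bound.* We reduce adaptive protocols with piecewise smooth monoid merges to linear superpositions. Width lower bounds then follow from counting Taylor coefficients (Theorem 1).
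2. *Optimality of replay.* For SCAFFOLD and FedDyn with $m$ clients, every such protocol has width at least $(T-1)p$ or total message dimension at least $(m-1)/3-(T-1)p$ (Theorem 2). We also obtain a strict width hierarchy for the typed language.
3. *A collapse under continuity.* Every continuous scalar output of a bounded averaging algorithm has an exact continuous program of width two (Theorem 3).

**Scope.** The results concern deterministic computation in exact real arithmetic, as in Mailis et al. The two algorithms use full participation and full local batches. The lower bounds concern their iterates, and do not limit the convergence rates of other stateless optimizers.

**Paper structure.** Section 2 defines the programs and algorithms. Section 3 states the lower bounds, and Section 4 states the continuous construction. Section 5 discusses limitations. Appendix A covers related work, and Appendices B–D contain the proofs.

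## 2 Stateless programs and stateful algorithms

This section defines two computational models. Constructions use the interface of Mailis et al., and lower bounds use a more permissive model.

### 2.1 Programs and protocols

Client $c$ holds a dataset $X^{(c)}\in\mathcal X_{N_c}$, where $\mathcal X_N=(\mathbb R^p)^N$.

**Definition 1 (Stateless program).** A stateless program starts from a constant vector $\omega_0$ and computes
$$
\omega_j=H_j\Big(\bigoplus_c E_{j,N_c}(X^{(c)};\omega_{j-1}),\ \omega_{j-1}\Big),\qquad j=1,\dots,R.
$$
The merge in round $j$ is a commutative monoid operation on $\mathbb R^{D_j}$, with $D_j\ge1$. The output is $\omega_R$. The *width* is the largest dimension of $\omega_0,\dots,\omega_{R-1}$, and the *volume* is $\sum_jD_j$. The number of rounds and all dimensions are independent of the client and record counts.

This is the transient interface of Mailis et al. It contains their iterative typed programs.

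**Definition 2 (Broadcast protocol).** Fix the number of clients and the number $N$ of records per client. A broadcast protocol of width $k$ and volume $B=\sum_jD_j$ computes
$$
\eta_j=a_j(\tau_1,\dots,\tau_{j-1})\in\mathbb R^k,\qquad
\tau_j=\bigoplus_c\phi_{j,c}(X^{(c)};\eta_j)\in\mathbb R^{D_j}
$$
for $j=1,\dots,R$, and outputs $\psi(\tau_1,\dots,\tau_R)$. Each merge is a commutative monoid operation.

Here the server remembers the whole transcript, and the encoders may depend on client identities. For fixed counts, a stateless program is a broadcast protocol with the same width and volume.

**Definition 3 (Piecewise smooth map).** A map $h:\mathbb R^a\to\mathbb R^b$ is piecewise smooth if the following holds for every finite $r$ and every nonempty $E\subseteq\mathbb R^a$. There are an open set $O$ meeting $E$ and a $C^r$ map on $O$ that agrees with $h$ on $E\cap O$.

The class contains smooth maps, order comparisons, maxima, the floor function, and division with a default value at zero. It is closed under tuples and composition (Appendix B). A program is piecewise smooth if its encoders, merges, and decoders are. For a protocol, we require this of $a_j$, $\phi_{j,c}$, and the merges. The final map $\psi$ is unrestricted.

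### 2.2 SCAFFOLD and FedDyn

A record $z\in\mathbb R^p$ is a feature vector multiplied by its label in $\{-1,1\}$. The loss of $Z=(z_1,\dots,z_N)$ is
$$
f(w)=\frac1N\sum_{a=1}^N\ell(z_a^\top w),\qquad \ell(y)=\log(1+e^{-y}),
$$
with $f=0$ for an empty dataset. Fix an initial model $\theta_0$. Each of the $m$ clients keeps a vector $u_t\in\mathbb R^p$, with $u_0=0$. Let $s_t$ be the average of $u_t$ over the clients.

**SCAFFOLD.** We use option II, the variant used in the experiments of Karimireddy et al. With $K\ge2$ local steps of size $\gamma>0$, its recursion is
$$
w_{t,0}=\theta_{t-1},\qquad
w_{t,i+1}=w_{t,i}-\gamma\big(\nabla f(w_{t,i})-u_{t-1}+s_{t-1}\big),
$$
$$
u_t=\frac1K\sum_{i=0}^{K-1}\nabla f(w_{t,i}),\qquad
\theta_t=\theta_{t-1}-\lambda s_t. \tag{1}
$$
Here $\lambda>0$ is $K\gamma$ times the global step size.

**FedDyn.** For a regularization parameter $\alpha>0$, write the stored local gradient as $\alpha u_t$. The recursion is
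$$
\alpha u_t=\nabla f(w_t),\qquad w_t=\theta_{t-1}+u_{t-1}-u_t,\qquad
\theta_t=\theta_{t-1}+s_{t-1}-2s_t. \tag{2}
$$
The first two equations are the optimality condition of a strongly convex local problem, so they have a unique solution.

Fix $T\ge2$ and put
$$
n=(T-1)p.
$$
The local recursions make sense for any *history* $s=(s_1,\dots,s_{T-1})\in\mathbb R^n$, whether or not it comes from an execution. Write $u_t(Z;s)$ for the resulting *response*. It depends only on $Z,s_1,\dots,s_{t-1}$ and is real analytic. For FedDyn, analyticity follows from the implicit function theorem, since $\alpha I+\nabla^2f$ is positive definite.

**Example 1 (Replay).** In round $t$, the shared state is $(s_1,\dots,s_{t-1})$. Each client sends $(u_t(X^{(c)};s),1)$, and the messages are added. The decoder divides by the count and appends $s_t$. In round $T$, it outputs $\theta_T$. This piecewise smooth stateless program has width $n$ and volume $T(p+1)$.

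## 3 Width lower bounds

We first bound the width needed to evaluate a sum of local functions at a point known to the server. We then apply this bound to the last response of each algorithm. The proofs are in Appendices B and C.

### 3.1 Evaluation protocols and jet dimension

Let $g:\mathcal X_N\times\mathbb R^n\to\mathbb R$ be real analytic. An *evaluation protocol* for $g$ with $M$ clients is a broadcast protocol in which $a_j$ and $\psi$ also receive an input $s\in\mathbb R^n$. It must output $\sum_{c=1}^Mg(x_c;s)$ on some nonempty open set of inputs $(x_1,\dots,x_M,s)$.

Write $j_s^rh$ for the degree-$r$ Taylor polynomial of $h$ at $s$, called its $r$-jet. Write $\partial_vg$ for the derivative in the data direction $v\in\mathcal X_N$.

**Definition 4 (Jet dimension).** The jet dimension of $g$ is
$$
J_g(r)=\max_{s\in\mathbb R^n}\ \dim\operatorname{span}\{\,j_s^r\,\partial_vg(Z;\cdot):Z,v\in\mathcal X_N\,\}.
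$$

**Theorem 1 (Jet bound).** Suppose that $g$ has a piecewise smooth evaluation protocol with width $k$, volume $B$, and $M>3B$ clients. Then, for every $r\ge1$,
$$
J_g(r)\le B\binom{r+k}{k}.
$$

The width controls the exponent in this bound, whereas the volume controls only a factor. The next result shows that the two algorithms need the full exponent $n$.

**Proposition 1 (Jets of the responses).** Consider either algorithm, and let $g$ be the first coordinate of $u_T$. For every $r\ge1$ and all sufficiently large $N$:

(a) the matrix $\partial_Z(u_1,\dots,u_{T-1})$ has rank $n$ at some $(Z,s)$;

(b) $J_g(r)\ge\binom{r+n-1}{n}$.

For $T=2$, both statements also hold for (1) with $K=1$.

### 3.2 Optimality of replay

**Theorem 2 (Width or volume).** Fix either algorithm, its parameters, $p\ge1$, and $T\ge2$. For every $m\ge2$, the following holds for all sufficiently large $N$. Suppose that a piecewise smooth broadcast protocol for $m$ clients with $N$ records each outputs the first coordinate of $\theta_T$ on a nonempty open set of inputs. Then
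$$
k\ge (T-1)p\qquad\text{or}\qquad B\ge\frac{m-1}{3}-(T-1)p.
$$
For $T=2$, this also holds for (1) with $K=1$.

The open set is arbitrary. In particular, bounding the records or making the clients' datasets very similar does not avoid the lower bound.

The linear dependence on $m$ is optimal. A server can store all private vectors and address one client per round, using width $2p$ and volume $mTp$. Thus, for fixed $T,p$ and sufficiently large local datasets, the optimal volume is $\Theta(m)$ at every width $2p\le k<n$. At width $n$, it is at most $T(p+1)$.

**Corollary 1 (Exact width).** For either algorithm, the least width of a piecewise smooth stateless program computing $\theta_T$ is $(T-1)p$. The same value applies if only the first coordinate is required and all records have norm at most one.

**Corollary 2 (Strict width hierarchy).** For every $p\ge1$, consider two FedSGD steps for the mean logistic loss in dimension $p$. They form an iterative typed program of width $p$. No piecewise smooth stateless program of smaller width has the same output.

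The presence of private variables does not alone force a large width. Option I of SCAFFOLD sets $u_t=\nabla f(\theta_{t-1})$, so the shared state $(\theta_{t-1},\theta_{t-2},s_{t-1})$ suffices at every horizon. For least-squares losses, the responses in (1) and (2) are affine in $s$. Clients can then send their coefficients in a single round.

## 4 Constant width with continuous primitives

We now replace piecewise smoothness by continuity. The construction applies to a general class of averaging algorithms, and its proof is in Appendix D.

**Definition 5 (Bounded averaging algorithm).** Fix a class of admissible datasets. A bounded averaging algorithm is a recurrence
$$
s_t=\frac1m\sum_{c=1}^m u_t(X^{(c)};s_1,\dots,s_{t-1})\in\mathbb R^p,\qquad t=1,\dots,T.
$$
For each record count, $u_t$ is jointly continuous. On each compact set of histories, $u_t$ is bounded uniformly over all admissible datasets.

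Private variables are covered by unrolling their updates. SCAFFOLD and FedDyn satisfy the definition on records of norm at most one, because then $\|\nabla f\|\le1$.

**Theorem 3 (Two shared coordinates).** Consider a bounded averaging algorithm and a continuous map $\Psi:\mathbb R^{Tp}\to\mathbb R^d$. There is a stateless program of width $\max\{2,d\}$ that outputs $\Psi(s_1,\dots,s_T)$ exactly on every federation of admissible datasets. Its encoders and decoders are continuous, and every merge is addition on $\mathbb R^2$.

The program recomputes earlier aggregates when it needs them. Each subroutine adds its result to one register and restores the other, without knowing their initial contents. The same two registers therefore serve at every level of the recursion.

## 5 Discussion

For piecewise smooth primitives, the exclusion of SCAFFOLD and FedDyn from shared-state computation has a precise form. Every finite horizon is expressible, but each additional round costs exactly $p$ shared coordinates. No extension by further piecewise smooth encoders, merges, or decoders removes this cost. Theorem 3 shows that a lower bound must use more than continuity.

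The results have several limits. The number of records in Theorem 2 grows with $m$, and we give no quantitative bound for approximate simulation. The continuous construction uses $d(2Tp)^{O(T)}$ rounds and irregular primitives, so it is not a practical algorithm. We do not determine whether one continuous register suffices, or what width is needed with only $C^1$ primitives.

## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.
- D. A. E. Acar et al. Federated learning based on dynamic regularization. *ICLR*, 2021.
- S. Arunachalam and S. Podder. Communication memento: memoryless communication complexity. *ITCS*, 2021.
- R. G. Bartle and L. M. Graves. Mappings between function spaces. *Trans. AMS* 72, 1952.
- M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
- J. Brody, S. Chen, P. Papakonstantinou, H. Song, and X. Sun. Space-bounded communication complexity. *ITCS*, 2013.
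- H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.
- T. Hedberg. The Kolmogorov superposition theorem. Appendix II in H. S. Shapiro, *Topics in Approximation Theory*, 1971.
- D. Hilbert. Mathematical problems. *Bull. AMS* 8, 1902.
- J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13, 1975.
- P. Kairouz et al. Advances and open problems in federated learning. *Found. Trends Mach. Learn.* 14, 2021.
- S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*, 2020.
- A. N. Kolmogorov. On the representation of continuous functions of several variables by superpositions of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.
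- G. G. Lorentz, M. von Golitschek, and Y. Makovoz. *Constructive Approximation: Advanced Problems*. Springer, 1996.
- Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *J. ACM* 40, 1993.
- T. Mailis, T. Papamarkou, et al. A typed tensor language for shared-state federated computation. arXiv preprint, May 2026.
- A. Syed, A. Nambiar, and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
- A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys* 22, 1967.
- E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

## Appendix A. Related work

### A.1 Shared state and message dimension

Mailis et al. (2026) provide the program model and prove factorization results and dimension upper bounds. Abelson (1980) and Luo and Tsitsiklis (1993) use rank arguments to bound the number of smooth messages exchanged. Wagstaff et al. (2019) and Syed et al. (2026) bound the dimension of a single pooled representation. These lower bounds concern volume. For the algorithms studied here, volume $T(p+1)$ already suffices, and the obstruction is the size of one broadcast.

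### A.2 Communication with limited memory

The closest models are space-bounded communication (Brody et al., 2013) and memoryless communication (Arunachalam and Podder, 2021). The latter includes a variant in which only one party has memory, like the server in Definition 2. These models count bits, and strong lower bounds for explicit Boolean functions would imply new formula-size bounds. Our results use smooth real-valued messages and do not resolve those Boolean questions.

### A.3 Superpositions and register programs

Counting Taylor coefficients to rule out smooth superpositions is a classical argument associated with Hilbert's thirteenth problem (Hilbert, 1902). Vitushkin and Henkin (1967) study linear superpositions with fixed inner functions and coefficients. Equation (6) below has this form, and the count that follows it is the classical one.

Theorem 3 uses the superposition theorem of Kolmogorov (1957). The proof of Lemma 2 adapts the category argument of Hedberg (1971) and Kahane (1975), including the use of rationally independent values. Subroutines that restore arbitrary register contents come from Ben-Or and Cleve (1992) and from catalytic computation (Buhrman et al., 2014). Krieg et al. (2024) give another example of the power of adaptive continuous measurements, for approximate recovery with unrestricted memory.

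### A.4 Summary of the contribution

The new steps in the lower bound are the reduction from adaptive monoid protocols to linear superpositions and the jet calculation for the two optimizers. The new step in the construction is a superposition whose inner functions can be computed and undone within one register.

## Appendix B. Proof of the jet bound

We first check the closure properties of Definition 3. For tuples, restrict $E$ once for each component. For $h\circ h'$, pass to a nonempty relatively open $E'\subseteq E$ on which $h'$ agrees with a $C^r$ map. Apply the definition to $h$ and $h'(E')$, and pull the resulting open set back through that map.

We also use the fact that a nonzero real analytic function on a Euclidean space is nonzero on a dense open set.

**Proof of Theorem 1.** Fix $r$, and let $O$ be an open set on which the protocol is correct.

*Step 1: Making the broadcasts independent of a coalition.* The broadcasts and the transcript $\tau(x,s)\in\mathbb R^B$ are piecewise smooth functions of $(x,s)$. Shrink $O$ so that they are $C^{r+1}$, the matrix $\partial_x\tau$ has constant rank, and a fixed minor of that order is nonzero. Its columns belong to at most $B$ clients. Choose a set $S_0$ of $2B+1$ other clients.

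Fix $(x^*,s^*)\in O$. By constant rank, near this point the whole transcript is determined by $s$ and the transcript coordinates indexing the rows of the minor. The implicit function theorem therefore gives the following *completion property*. For every $(x_{S_0},s)$ near $(x^*_{S_0},s^*)$, the other datasets can be chosen so that
$$
(x,s)\in O,\qquad \tau(x,s)=\tau(x^*,s).
$$
For this input, the $j$-th broadcast is $e_j(s):=\eta_j(x^*,s)$, a $C^{r+1}$ function of $s$ alone.

*Step 2: Partial merges.* For nonempty $S\subseteq S_0$, define
$$
F_j^S(x_S;\eta)=\bigoplus_{c\in S}\phi_{j,c}(x_c;\eta),\qquad
G_S(x_S;s)=\sum_{c\in S}g(x_c;s).
$$
Apply Definition 3 successively to each $F_j^S$ and the set of points $(x_S,e_j(s))$. We obtain a product of open balls $\prod_{c\in S_0}\Omega_c\times V$, with the completion property, on which
$$
F_j^S(x_S;e_j(s))=\widetilde F_j^S(x_S;e_j(s))
$$
for $C^{r+1}$ maps $\widetilde F_j^S$ defined on open sets.

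Let $\mathsf J_j^S=\partial_{x_S}\widetilde F_j^S(x_S;e_j(s))$, and stack these matrices into a matrix $\mathsf J^S$ with $B$ rows. Shrink the product so that every minor of every $\mathsf J^S$ vanishes either everywhere or nowhere. All submatrices now have constant rank.

We claim that
$$
\ker\mathsf J^S\subseteq\ker\partial_{x_S}G_S. \tag{3}
$$
By the constant rank theorem, a vector in the left side is tangent to a curve along which every $F_j^S(\cdot;e_j(s))$ is constant. Complete the initial point as in Step 1, and then move only $x_S$ along the curve. Induction on $j$ shows that all broadcasts and merged messages stay fixed. The output stays fixed, and hence so does $G_S$ near the initial point. This proves (3).

Next let $S=A\cup\{c\}$, with $c\notin A$ and $A$ nonempty. Split $\mathsf J_j^S=(P_j\ \ Q_j)$ into the columns of $c$ and those of $A$. Since $F_j^S=\phi_{j,c}\oplus F_j^A$, it is constant along level curves of $F_j^A$ when $x_c$ is fixed. Hence
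$$
\ker\mathsf J_j^A\subseteq\ker Q_j. \tag{4}
$$

*Step 3: Removing a client without changing the ranks.* If $|S|>B$, some client $c\in S$ has all its columns of $\mathsf J^S$ in the span of the other clients' columns. For this client, (4) gives
$$
\operatorname{rank}\mathsf J_j^S=\operatorname{rank}Q_j\le\operatorname{rank}\mathsf J_j^A
\qquad\text{for every }j.
$$
Starting from $S_0$, remove such a client $B+1$ times. The integer $\sum_j\operatorname{rank}\mathsf J_j^S$ never decreases and lies in $[0,B]$. It is therefore unchanged at some removal. Fix $S=A\cup\{c\}$ at that removal. Then
$$
\ker\mathsf J_j^A=\ker Q_j\qquad\text{for every }j. \tag{5}
$$

*Step 4: A linear superposition.* Fix $x_A$. By (3) for $A$, the row vector $\partial_{x_A}G_A$ lies in the row space of $\mathsf J^A$. Cramer's rule with a fixed nonzero minor of maximal order gives $C^r$ row vectors $\mu_j(s)$ such that
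$$
\partial_{x_A}G_A=\sum_j\mu_j(s)\mathsf J_j^A .
$$
These vectors do not depend on $x_c$.

Now fix $x_c=Z\in\Omega_c$ and a direction $v$. By the choice of $c$, for each $s$ there is a vector $w$ with $P_jv+Q_jw=0$ for all $j$. Equation (3) gives
$$
\partial_vg(Z;s)=-\sum_j\mu_j(s)\mathsf J_j^Aw.
$$
For each $j$ separately, solve $P_jv+Q_jw_j=0$ by Cramer's rule, using a fixed nonzero minor of $Q_j$ of maximal order. The entries of $P_j$, $Q_j$, and $\mathsf J_j^A$ depend on $s$ only through $e_j(s)$. Thus
$$
\mathsf J_j^Aw_j=y_j^{Z,v}(e_j(s))
$$
for a $C^r$ map $y_j^{Z,v}$ from a neighborhood of $e_j(V)\subseteq\mathbb R^k$ to $\mathbb R^{D_j}$. Since $w-w_j\in\ker Q_j$, equation (5) gives $\mathsf J_j^Aw=\mathsf J_j^Aw_j$. Therefore
$$
\partial_vg(Z;s)=-\sum_j\mu_j(s)\,y_j^{Z,v}(e_j(s)),\qquad s\in V. \tag{6}
$$

*Step 5: Counting.* Neither $\mu_j$ nor $e_j$ depends on $(Z,v)$. At each $s\in V$, the $r$-jet of (6) is a fixed linear function of the $r$-jets of $B$ scalar functions of $k$ variables. The jets with $Z\in\Omega_c$ therefore span a space of dimension at most $B\binom{r+k}{k}$.

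Finally, $J_g(r)$ is witnessed by a nonzero minor formed from jets $j_s^r\partial_{v_i}g(Z_i;\cdot)$. This minor is analytic in $s$ and the $Z_i$. It is also nonzero for some $s\in V$ and $Z_i\in\Omega_c$, which proves the theorem. ∎

## Appendix C. Proofs for SCAFFOLD and FedDyn

The first lemma shows that logistic losses have independently variable derivatives at finitely many points.

**Lemma 1 (Independent logistic derivatives).** Let $\bar w_0,\dots,\bar w_L\in\mathbb R^p$ satisfy $\bar w_\nu\ne\pm\bar w_{\nu'}$ for $\nu\ne\nu'$. Define
$$
\iota(z)=\Big(\ell'(z^\top\bar w_0)z,\ \big(\ell^{(d)}(z^\top\bar w_\nu)z^{\otimes d}\big)_{1\le\nu\le L,\ 1\le d\le r+1}\Big),
$$
with values in the corresponding product of spaces of symmetric tensors. For some $N_1$, the map $(z_1,\dots,z_{N_1})\mapsto\sum_a\iota(z_a)$ is a submersion at some point.

**Proof.** It suffices to show that the images of the differentials of $\iota$ span the target. Otherwise, a nonzero linear functional is constant on the image of $\iota$. Since $\iota(0)=0$, this gives an identity
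$$
\sum_{\nu,d}P_{\nu,d}(z)\,\ell^{(d)}(z^\top\bar w_\nu)=0,
$$
where $P_{\nu,d}$ is a homogeneous polynomial of degree $d$ and not all of these polynomials vanish.

Choose $\zeta$ outside the zero set of every nonzero $P_{\nu,d}$. We may also require that the numbers $|\zeta^\top\bar w_\nu|$ are distinct, and are nonzero unless $\bar w_\nu=0$. Substitute $z=y\zeta$ and continue meromorphically in $y$. Since $\ell'(y)=-1/(1+e^y)$, the poles of $\ell^{(d)}$ are the odd multiples of $\pi\mathrm i$, and they have order exactly $d$.

Among the indices occurring in the identity, take $\nu$ with the largest $|\zeta^\top\bar w_\nu|$. Suppose that this number is positive. At $y=\pi\mathrm i/(\zeta^\top\bar w_\nu)$, the terms with index $\nu$ have poles of distinct orders, and all other terms are regular. This is impossible. If the number is zero, only one index occurs and its point is $0$. If that index is $\nu=0$, the identity reads $-yP_{0,1}(\zeta)/2=0$, which is again impossible. This proves the lemma whenever $\bar w_1,\dots,\bar w_L$ are nonzero. We include that condition among its hypotheses and verify it in the application below. ∎

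**Proof of Proposition 1.**

*Step 1: Choosing a history.* The *query points* are the points $w_t$ for FedDyn and $w_{t,0},\dots,w_{t,K-1}$ for SCAFFOLD, over rounds $t=2,\dots,T$. Index them by $\nu=1,\dots,L$.

For a constant loss, they equal $\theta_{t-1}$ and $\theta_{t-1}-i\gamma s_{t-1}$, respectively. Denote these points by $\bar w_\nu$, and put $\bar w_0=\theta_0$. A point from round $t$ is affine in $s_1,\dots,s_{t-1}$. Its coefficient of $s_{t-1}$ is $-2$ or $-(\lambda+i\gamma)$. These coefficients are negative and distinct within each round. We can therefore fix $s$ so that $\bar w_1,\dots,\bar w_L$ are nonzero and $\bar w_\nu\ne\pm\bar w_{\nu'}$ for all $\nu\ne\nu'$.

*Step 2: Varying the derivatives at the actual query points.* For this history, let
$$
\mathcal Q(Z)=\big(u_1,\ (\nabla^df(w_\nu))_{1\le\nu\le L,\ 1\le d\le r+1}\big),
$$
where $w_\nu$ are the query points generated by $Z$.

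Take the records from Lemma 1 and use the loss $\epsilon\sum_{a\le N_1}\ell(z_a^\top w)$. The query points are analytic in $\epsilon$ and the records near $\epsilon=0$. Thus $\epsilon^{-1}\mathcal Q$ extends analytically to $\epsilon=0$. There it equals $\sum_a\iota(z_a)$, apart from a factor $1/\alpha$ in the first block for FedDyn. Hence $\mathcal Q$ is a submersion in the records for every small $\epsilon>0$.

Padding with $N-N_1$ zero records realizes $\epsilon=1/N$, up to an additive constant in the loss. For all large $N$, the map $\mathcal Q$ is therefore a submersion at some $Z\in\mathcal X_N$. The vector $(u_1,\dots,u_{T-1})$ is a surjective linear function of $\mathcal Q$. This proves (a).

*Step 3: Perturbing the history.* Replace $s$ by $s+\delta s$, keeping $Z$ fixed, and work modulo terms of degree greater than $r$ in $\delta s$. Let $q_\nu(y)$ be the degree-$r$ Taylor polynomial of $\nabla f(w_\nu+y)-\nabla f(w_\nu)$. We have $\delta u_1=0$. For $t\ge2$, FedDyn gives
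$$
\alpha\,\delta u_t=q_t(\delta\theta_{t-1}+\delta u_{t-1}-\delta u_t).
$$
SCAFFOLD gives $\delta w_{t,0}=\delta\theta_{t-1}$ and
$$
\delta w_{t,i+1}=\delta w_{t,i}-\gamma\big(q_{t,i}(\delta w_{t,i})-\delta u_{t-1}+\delta s_{t-1}\big),\qquad
\delta u_t=\frac1K\sum_{i<K}q_{t,i}(\delta w_{t,i}).
$$
Solving degree by degree expresses the nonconstant part of $j_s^rg$ as a rational function $\Pi(q)$ of the coefficients of the $q_\nu$. Denominators occur only for FedDyn, where they are products of factors $\det(\alpha I+Dq_t(0))$. Thus $\Pi$ is regular at $0$, and $\Pi(0)=0$.

Let $W$ be the span of the nonconstant parts of the jets $j_s^r\partial_vg(Z;\cdot)$, and let $\Lambda$ be a linear functional vanishing on $W$. Then $\Lambda\Pi(q(Z))$ is constant in $Z$. By Step 2, $q(Z)$ covers an open subset of the space of tuples of polynomial gradient maps of degree at most $r$ that vanish at $0$. The rational function $\Lambda\Pi$ is therefore identically zero on this space.

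*Step 4: Extracting monomials.* For each round $t\ge2$, choose $b_t\in\mathbb R^p$. At the last query point of that round, take $q_\nu(y)$ to be the truncation of the gradient map
$$
\epsilon_t\,b_t\big(e^{b_t^\top y}-1\big).
$$
Take $q_\nu=0$ at all other query points. Modulo $\epsilon_2^2,\dots,\epsilon_T^2$, both recursions become
$$
\delta u_t=\kappa\,\epsilon_t\,b_t\Big(\exp\big(b_t^\top(\xi_{t-1}+\beta\,\delta u_{t-1})\big)-1\Big). \tag{7}
$$
For FedDyn, $\kappa=1/\alpha$, $\beta=1$, and $\xi_t=\delta\theta_t$. For SCAFFOLD, $\kappa=1/K$, $\beta=(K-1)\gamma$, and $\xi_t=\delta\theta_t-\beta\,\delta s_t$. In both cases, $\xi=(\xi_1,\dots,\xi_{T-1})$ is an invertible triangular linear function of $\delta s$.

Since $\delta u_{t-1}$ is a multiple of $\epsilon_{t-1}$ for $t\ge3$, only its first power contributes in (7). By induction, the coefficient of $\epsilon_2\cdots\epsilon_T$ in the first coordinate of $\delta u_T$ is
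$$
\Big[\kappa^{T-1}\beta^{T-2}(b_T)_1\prod_{t=3}^T b_t^\top b_{t-1}\Big]\,
\big(e^{b_2^\top\xi_1}-1\big)\prod_{t=3}^Te^{b_t^\top\xi_{t-1}} .
$$
The bracket is a nonzero polynomial in the $b_t$. For $T=2$, it has no factor $\beta$, so this also covers $K=1$.

It follows that $\Lambda$ annihilates the truncation of the remaining product for all $b_2,\dots,b_T$. Comparing coefficients in these vectors shows that $\Lambda$ annihilates every monomial in $\xi$ of degree at most $r$ that is divisible by the first coordinate of $\xi_1$. All such monomials therefore lie in $W$. Their number is $\binom{r+n-1}{n}$, which proves (b). ∎

**Proof of Theorem 2.** Take $r=nm$ and $N$ as in Proposition 1. Suppose that $k\le n-1$ and $B<(m-1)/3-n$. We use the last client to steer the history, and obtain an evaluation protocol for the other clients.

*Step 1: A rank condition along actual executions.* Let $s(X)$ be the history generated by the input $X$. We prove two statements by induction on $t\le T-1$. For every client $c$ and all $X$ in a dense open set:

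1. $\partial_Z(u_1,\dots,u_t)$ has rank $tp$ at $(X^{(c)},s(X))$;
2. the map $X\mapsto(X^{(c)},s_1(X),\dots,s_t(X))$ is a submersion.

Both are immediate for $t=0$. By Proposition 1(a) and analyticity, the first rank condition holds on a dense open set of $(Z,s_1,\dots,s_{t-1})$. Statement 2 for $t-1$ makes its preimage dense and open. This gives statement 1 for $t$.

Now differentiate the equations
$$
ms_i=\sum_{c'}u_i(X^{(c')};s),\qquad i\le t,
$$
with respect to $X^{(c)}$. The matrix $\partial_Z(u_1,\dots,u_t)$ equals a block triangular matrix with diagonal blocks $mI$ times $\partial_{X^{(c)}}(s_1,\dots,s_t)$. The latter matrix therefore has rank $tp$. This gives statement 2 for every client other than $c$. Since $c$ is arbitrary and $m\ge2$, the induction is complete.

*Step 2: Steering the history.* Write $u_{<T}=(u_1,\dots,u_{T-1})$. Choose an input $(x^*,y^*)$ in the protocol's open correctness set such that statement 1 holds for $t=T-1$ at the last client's dataset $y^*$. Let $s^*$ be its history, and put
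$$
U(x,s)=\sum_{c<m}u_{<T}(x_c;s).
$$
The implicit function theorem gives a smooth map $Y$ near $(s^*,U(x^*,s^*))$, equal to $y^*$ there, such that
$$
u_{<T}(Y(s,U);s)=ms-U.
$$
After shrinking its domain, extend $Y$ to a global smooth map using a cutoff. For $(x,s)$ near $(x^*,s^*)$, the input $(x,Y(s,U(x,s)))$ lies in the correctness set. By induction on $t$, its history is exactly $s$.

*Step 3: An evaluation protocol.* A server holding $s$ first broadcasts $(s_1,\dots,s_{T-2})$ and obtains $U(x,s)$ by summation. This uses width $n-p\le n-1$ and volume $n$. It then computes $Y$ and runs the assumed protocol, merging in the last client's messages itself.

The result is the first coordinate of $\theta_T$. Together with $s$, this determines $(s_T)_1$ through (1) or (2). The server outputs
$$
m(s_T)_1-g(Y;s)=\sum_{c<m}g(x_c;s).
$$
After padding the broadcasts, this is a piecewise smooth evaluation protocol with width $n-1$, volume $B+n$, and $m-1>3(B+n)$ clients. Theorem 1 and Proposition 1(b) give
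$$
\binom{r+n-1}{n}\le(B+n)\binom{r+n-1}{n-1}.
$$
The ratio of the binomial coefficients is $r/n=m$. Hence $m\le B+n<(m-1)/3$, a contradiction. ∎

**Proof of Corollaries 1 and 2.** A stateless program has a volume independent of $m$ and $N$. For large $m$, the second alternative in Theorem 2 fails, so the width is at least $n$. We may take the open set in which all records have norm less than one. Example 1 gives the matching upper bound for Corollary 1.

For equal record counts, (1) with $K=1$ is FedSGD on the mean loss. The case $T=2$ gives the lower bound in Corollary 2. The upper bound is the logistic regression program of Mailis et al., in their conservative extension, with an additional count component. Its shared state is the current model. ∎

## Appendix D. Proofs for continuous primitives

We use two published results.

**Kolmogorov's theorem** (Kolmogorov, 1957; Lorentz et al., 1996, Chapter 17). For each $l\ge1$, there are continuous strictly increasing functions $\kappa_{q,i}$ on $[0,1]$ and a compact interval $I$ such that every $h\in C([0,1]^{l+1})$ has a representation
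$$
h(y_0,\dots,y_l)=\sum_{q=0}^{2l+2}\chi_q\Big(\sum_{i=0}^l\kappa_{q,i}(y_i)\Big),\qquad \chi_q\in C(I). \tag{8}
$$

**The Bartle–Graves theorem** (Bartle and Graves, 1952). A surjective bounded linear map between Banach spaces has a continuous right inverse $\Sigma$ satisfying $\|\Sigma(h)\|\le C\|h\|$ for some constant $C$.

The outer functions in (8) can thus be chosen to depend continuously on $h$, with norms at most $C\|h\|$. We also need a superposition that uses one of its arguments only through additions and subtractions.

**Lemma 2 (Reversible superposition).** There are continuous strictly increasing maps $\varphi_q:[0,1]\to[0,1]$ and continuous nondecreasing maps $\vartheta_q:[0,2]\to[0,1]$, for $q=0,\dots,4$, with the following property. Put
$$
\Phi_q(a,v)=\varphi_q(a)+\vartheta_q\big(\varphi_q(a)+v\big).
$$
Every $h\in C([0,1]^2)$ equals $\sum_{q=0}^4\chi_q\circ\Phi_q$ for some $\chi_q\in C([0,2])$.

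**Proof.** Let $\mathcal M$ be the space of tuples $(\varphi_q,\vartheta_q)_q$ of continuous nondecreasing maps with the stated domains and ranges. It is complete in the uniform metric. For $h\ne0$, let $\mathcal U_h$ contain the tuples for which some continuous $\chi_q$ satisfy
$$
\|\chi_q\|\le\tfrac15\|h\|,\qquad \Big\|h-\sum_q\chi_q\circ\Phi_q\Big\|<\tfrac9{10}\|h\|.
$$
This set is open, by uniform continuity. We show that it is dense.

For $\delta>0$, let
$$
\mathcal I_q(\delta)=\{[(5i+q)\delta,(5i+q+4)\delta]:i\in\mathbb Z\}.
$$
Every real number is covered by at least four of these five families. Given a tuple in $\mathcal M$, choose $\delta$ small. Approximate each $\varphi_q$ within its class by a map taking distinct rational constant values on the intervals of $\mathcal I_q(\delta)$ that meet $[0,1]$.

Choose a small $\delta'\le\delta$ such that all these finitely many values are multiples of $5\delta'$. Approximate each $\vartheta_q$ within its class by a map taking distinct constant values in $\sqrt2\,\mathbb Q$ on the intervals of $\mathcal I_q(\delta')$ that meet $[0,2]$. Both approximations can be arbitrarily close.

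A *$q$-cell* is a nonempty set $(I\times I')\cap[0,1]^2$ with $I\in\mathcal I_q(\delta)$ and $I'\in\mathcal I_q(\delta')$. If $\varphi_q=y$ on $I$, then $I'+y\in\mathcal I_q(\delta')$. Hence $\Phi_q$ is constant on the cell, with value $y+y'$ for some $y'\in\sqrt2\,\mathbb Q$. This value determines $y$ and $y'$, and therefore $I$ and $I'$.

At the value of each cell, let $\chi_q$ equal one fifth of $h$ at a point of that cell. Extend $\chi_q$ continuously with norm at most $\|h\|/5$. Every point of the square lies in a $q$-cell for at least three indices $q$. The error is therefore at most $\frac45\|h\|$ plus the largest oscillation of $h$ on a cell. For small $\delta$, it is less than $\frac9{10}\|h\|$. This proves density.

For rational $a<a'$ in $[0,1]$, each condition $\varphi_q(a)<\varphi_q(a')$ is also open and dense. By Baire's theorem, one tuple satisfies all these conditions and belongs to $\mathcal U_h$ for a countable dense set of nonzero $h$.

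Approximate an arbitrary $h\ne0$ within $\|h\|/100$ by a member of that set. This gives outer functions of norm at most $\|h\|$ and a residual of norm at most $0.92\|h\|$. Repeating the argument on the residuals gives uniformly convergent series for the required $\chi_q$. ∎

**Proof of Theorem 3.** Consider two registers $(a,b)$ and two kinds of instruction:

- apply a fixed continuous map to $(a,b)$;
- add $\frac1m\sum_c\chi(X^{(c)};a)$ to $b$, where $\chi$ is continuous for each record count.

Each instruction is one round of a continuous stateless program with messages in $\mathbb R^2$. For the second kind, clients send $(\chi,1)$, and the decoder divides by the maximum of the count and one.

Call a statistic $v(X)$ *addable* if it is bounded on admissible federations and has the following property. For every $L$, there is a finite instruction sequence that performs
$$
(a,b)\longmapsto(a,\ b+v(X))
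$$
for all admissible $X$ and all $|a|,|b|\le L$. By scaling, translating, and swapping registers, we can add any affine function of an addable statistic to either register.

In the constructions below, the registers are uniformly bounded at each subroutine call. We choose $L$ for that call accordingly. By affine changes, we may assume that the initial value $a_0$ of $a$ and the given statistics lie in $[0,1]$. The change to $a$ is undone at the end. We extend $\varphi_q$ and $\kappa_{q,0}$ to increasing homeomorphisms of $\mathbb R$. We extend $\vartheta_q$ and the outer functions constantly beyond their endpoints.

*Step 1: Continuous functions of one statistic.* Let $v$ be addable and let $h$ be continuous. Apply Lemma 2 to the function $(a,v)\mapsto h(v)$. For each $q$, perform
$$
a\leftarrow\varphi_q(a),\qquad a\leftarrow a+v,\qquad
a\leftarrow a+\vartheta_q(a),\qquad a\leftarrow a-v.
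$$
The register now contains $\Phi_q(a_0,v)$. Add $\chi_q(a)$ to $b$, and then undo the four operations in reverse order. This is possible because $a\mapsto a+\vartheta_q(a)$ is a homeomorphism of $\mathbb R$. Every call that adds or subtracts $v$ restores $b$.

After the five values of $q$, we have $a=a_0$, and $b$ has increased by $h(v)$. Thus $h(v)$ is addable.

*Step 2: Client averages.* Let $v_1,\dots,v_l$ be addable. Let $u(Z;v_1,\dots,v_l)$ be a scalar function with the continuity and boundedness properties of Definition 5. We show that its average over the clients is addable. For $l=0$, one instruction suffices.

For $l\ge1$, regard $u(Z;\cdot)$ as a function on $[0,1]^{l+1}$ that ignores its first argument. It depends continuously on $Z$ in the uniform norm. Equation (8) and the Bartle–Graves theorem give
$$
u(Z;v_1,\dots,v_l)=\sum_q\chi_q\Big(Z;\ \kappa_{q,0}(a_0)+\sum_{i=1}^l\kappa_{q,i}(v_i)\Big)
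$$
for every $a_0\in[0,1]$. The functions $\chi_q$ are jointly continuous and are uniformly bounded on admissible datasets.

For each $q$, replace $a$ by $\kappa_{q,0}(a)$. Add each $\kappa_{q,i}(v_i)$ to $a$, using Step 1. Add the client average of $\chi_q(X^{(c)};a)$ to $b$. Then subtract the $\kappa_{q,i}(v_i)$ and invert $\kappa_{q,0}$. Summing over $q$, this adds the client average of $u$ to $b$ and restores $a$.

*Step 3: The algorithm.* By Step 2 and induction on $t$, every coordinate of every $s_t$ is addable. Applying Step 2 to a function that ignores $Z$ shows that each $\Psi_i(s_1,\dots,s_T)$ is addable.

Start with $\max\{2,d\}$ registers equal to zero. For $i=1,\dots,d$, add $\Psi_i$ to register $i$, using any other register as $a$. The first $d$ registers then contain the required output. The recursion has $O(T)$ levels, each with $O((Tp)^2)$ calls, so the program has $d(2Tp)^{O(T)}$ rounds. This number does not depend on the client or record counts. ∎
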